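# A short convergence proof for an inertial forward–backward splitting algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak and strong convergence theorems of Arfat, Kumam, Khan, Ngiamsunthorn and Kaewkhao for a common solution of a monotone inclusion, a split equilibrium problem and finitely many demicontractive fixed point problems. After a shift of the two monotone operators, one iteration becomes five moves governed by a single identity. The same five residuals give both the descent estimate and the location of the limit. We make explicit two requirements left implicit in the original proof, namely demiclosedness and a rule that visits all the demicontractive operators regularly, and we correct a misprint in the projection step. Examples show that the statements fail if any of these points is ignored. The whole original range of parameters is covered, and strong convergence needs only bounded inertial parameters.

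**MSC:** 47H05; 47H10; 47J25; 65K05

**Keywords:** Forward–backward splitting; Split equilibrium problem; Demicontractive operator; Inertial method; Shrinking projection

## 1 Introduction

Many optimization models combine constraints of different kinds, and splitting algorithms treat these constraints one at a time. In monotone operator theory, the basic example is the forward–backward method for a zero of a sum $\mathcal A+\mathcal B$; see [6, 14]. In fixed point theory, relaxed iterations handle the demicontractive operators of Hicks and Kubicek [13]. Equilibrium problems [7] are accessible through resolvents [11], also when two of them are coupled by a linear operator, as in the split problems of Moudafi [15].

In 2021, Arfat et al. [2] combined these three methods with an inertial step. Their main results are weak convergence to a common solution [2, Theorem 3.1] and strong convergence of a variant [2, Theorem 3.2] based on the shrinking projection method [17]. Their proof derives a separate chain of estimates for each residual. It relies on a Banach space inequality for forward–backward operators, a comparison between different step sizes, a lemma on second-order recursions, and a limiting argument for each bifunction.

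The closest general approach that we know is that of Cegielski, Reich and Zalas [8, 9]. They show that strong quasi-nonexpansiveness and weak regularity pass to products and to Landweber transforms. Summable perturbations can be handled by quasi-Fejér theory [10] or by the results of Cortild and Peypouquet [12]. To follow that route here, one must first verify the abstract properties for each parameter-dependent factor, then transfer them to the composite operator, and finally apply a convergence theorem.

Our aim is a direct proof that needs none of these intermediate results. For a solution $p$, replacing $(\mathcal A,\mathcal B)$ by $(\mathcal A+\mathcal Bp,\mathcal B-\mathcal Bp)$ leaves the algorithm unchanged and makes $p$ a zero of each operator separately. Every elementary move of the algorithm then fixes $p$, and expanding a square shows how much closer to $p$ it brings the iterate. No property of a composite operator has to be established. A single two-line argument passes to the limit in all three resolvents.

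The ingredients have known sources. The shift comes from Attouch–Théra duality; see [4]. The monotone operator of a bifunction is studied in [1]. Adding the gains of successive factors is standard [8], as are intermittent control [3], the quasi-Fejér argument [10] and Opial's uniqueness argument [16]. The Cauchy argument for shrinking projections and the fixed-point closedness condition are taken from Bauschke, Chen and Wang [5]. Our contribution is their arrangement into a short, complete proof. Beyond elementary Hilbert space facts, that proof quotes only the existence of the resolvents that define the algorithms.

Section 2 fixes the notation and proves the only lemma. Section 3 proves both theorems. Section 4 gives the examples that explain the corrections, and Section 5 records applications.

## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex subset $D$ of a Hilbert space $\mathcal H$ satisfies

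$$\|z-P_Dx\|^2+\|P_Dx-x\|^2\le\|z-x\|^2\qquad(x\in\mathcal H,\ z\in D).\tag{1}$$

**Definition 1** Let $S,\mathcal B:\mathcal H\to\mathcal H$, $\kappa\in[0,1)$ and $\gamma>0$.

1. $S$ is *$\kappa$-demicontractive* if $Fix(S)\ne\emptyset$ and $\|Sx-p\|^2\le\|x-p\|^2+\kappa\|x-Sx\|^2$ for all $x\in\mathcal H$ and $p\in Fix(S)$. Expanded, this inequality reads
$$2\langle x-p,x-Sx\rangle\ge(1-\kappa)\|x-Sx\|^2.\tag{2}$$
2. $Id-S$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $Sz=z$. If this is required only when $z_n\to z$, then $S$ is *fixed-point closed*.
3. $\mathcal B$ is *$\gamma$-inverse strongly monotone* ($\gamma$-ism) if $\langle x-y,\mathcal Bx-\mathcal By\rangle\ge\gamma\|\mathcal Bx-\mathcal By\|^2$ for all $x,y$.

Item 1 is the standard definition, and the one used in estimate (13) of [2].

An operator $M:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle z-z',v-v'\rangle\ge0$ whenever $v\in Mz$ and $v'\in Mz'$. We say that such an operator *has resolvents* if $Id+tM$ is onto for every $t>0$. Then $J_t^M=(Id+tM)^{-1}$ is single-valued by monotonicity, and

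$$z=J_t^Mx\iff (x-z)/t\in Mz.\tag{3}$$

Maximal monotone operators have resolvents by Minty's theorem [6].

**Assumption 2.1** The set $D\subseteq\mathcal H$ is nonempty, closed and convex, and $F:D\times D\to\mathbb R$ satisfies, for all $x,y,z\in D$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $t>0$ and $x\in\mathcal H$ there is a point $z=T_t^Fx\in D$ with $F(z,y)+t^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in D$; see [7, 11]. Put

$$M_Fz=\{v\in\mathcal H:F(z,y)\ge\langle v,y-z\rangle\text{ for all }y\in D\}\quad(z\in D),$$

and $M_Fz=\emptyset$ for $z\notin D$. Adding two defining inequalities and using (A2) shows that $M_F$ is monotone. Directly from the definitions, $M_F$ has resolvents $J_t^{M_F}=T_t^F$, and its set of zeros is

$$EP(F)=\{z\in D:F(z,y)\ge0\text{ for all }y\in D\}.$$

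**Lemma 2.2** *Let $M$ be a monotone operator that has resolvents.*

(i) *If $0\in Mp$ and $r=x-J_t^Mx$, then $\langle x-p,r\rangle\ge\|r\|^2$.*

(ii) *If $v_n\in Mz_n$, $v_n\to0$ and $z_n\rightharpoonup z$, then $0\in Mz$.*

*Proof* (i) Since $r/t\in M(x-r)$, monotonicity gives $\langle x-r-p,r\rangle\ge0$.

(ii) Write $z=q+v$ with $v\in Mq$. Then $0\le\langle z_n-q,v_n-v\rangle\to-\|v\|^2$. Hence $v=0$ and $q=z$. □

*Remark 2.3* The use of resolvents in (ii) is only a convenience. For a maximal monotone $M$, one can pass to the limit in the monotonicity inequality. For $M_F$, we have $z\in D$, and (A4) and (A2) give $F(y,z)\le\liminf F(y,z_n)\le\lim\langle v_n,z_n-y\rangle=0$ for all $y\in D$. With $y_t=ty+(1-t)z$, it follows that $0=F(y_t,y_t)\le tF(y_t,y)$, and (A3) yields $F(z,y)\ge0$.

## 3 Algorithm and convergence analysis

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of two Hilbert spaces. The data are as follows:

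- (H1) $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy Assumption 2.1;
- (H2) $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $L=\|\hbar\|^2$, the spectral radius of $\hbar^*\hbar$;
- (H3) $\mathcal A:\mathcal H_1\to2^{\mathcal H_1}$ is maximal monotone and $\mathcal B:\mathcal H_1\to\mathcal H_1$ is $\gamma$-ism;
- (H4) $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ are $\kappa$-demicontractive;
- (H5) $\Gamma:=zer(\mathcal A+\mathcal B)\cap\Omega\cap\bigcap_{i=1}^NFix(S_i)\ne\emptyset$, where $\Omega=\{x\in EP(F_1):\hbar x\in EP(F_2)\}$.

Iteration $k$ uses one operator $S_{i_k}$. The paper [2] does not specify how this index is chosen. It also invokes demiclosedness in Step 4 of the proof of its Theorem 3.1 without listing it as a hypothesis. Neither point can be left out (Example 4.1), so we state both:

- (H6) each $Id-S_i$ is demiclosed at zero;
- (H7) for some $K$, any $K$ consecutive terms of $(i_k)$ include all of $1,\dots,N$.

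The cyclic order satisfies (H7). For the parameters, we assume that there is $\varepsilon\in(0,1)$ such that, for all $k$,

$$\begin{gathered}\delta\ge\varepsilon,\qquad \delta L\le2-\varepsilon,\qquad u_k\ge\varepsilon,\qquad 0\le\lambda_k\le1-\varepsilon,\\ \varepsilon\le\beta_k\le1-\kappa-\varepsilon,\qquad\varepsilon\le m_k\le2\gamma-\varepsilon.\end{gathered}\tag{P}$$

Remark 3.3 checks that the conditions of [2] imply (P).

---

**Algorithm 1** Inertial forward–backward splitting

**Initialization:** Take $x_0,x_1\in\mathcal H_1$ and a real sequence $(\Theta_k)$.

**Iterative steps:** For $k\ge1$, put $b_k=x_k+\Theta_k(x_k-x_{k-1})$ and compute

$$\begin{cases}\ell_k=T_{u_k}^{F_1}\big(b_k-\delta\hbar^*(Id-T_{u_k}^{F_2})\hbar b_k\big),\\ w_k=(1-\beta_k)\ell_k+\beta_kS_{i_k}\ell_k,\\ y_k=\lambda_kw_k+(1-\lambda_k)J_kw_k,\end{cases}\tag{4}$$

where $J_k=J_{m_k}^{\mathcal A}(Id-m_k\mathcal B)$. Set $x_{k+1}=y_k$.

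---

We study the infinite sequence, so no stopping test is imposed.

**Theorem 3.1** *Assume* (H1)–(H7), (P) *and*

$$\sum_{k=1}^\infty|\Theta_k|\,\|x_k-x_{k-1}\|<\infty.\tag{C1}$$

*Then the sequence $(x_k)$ of Algorithm 1 converges weakly to a point of $\Gamma$.*

*Proof* Fix $p\in\Gamma$ and put $\Delta_k=\|b_k-p\|^2-\|y_k-p\|^2$. Replacing $\mathcal A$ by $\mathcal A+\mathcal Bp$ and $\mathcal B$ by $\mathcal B-\mathcal Bp$ preserves (H3) and the sum $\mathcal A+\mathcal B$. It also preserves $J_k$, because $z=J_kw$ means $(w-z)/m_k\in\mathcal Az+\mathcal Bw$. We may therefore assume that

$$0\in\mathcal Ap,\qquad\mathcal Bp=0.$$

Steps 1 and 2 use only (H1)–(H5), (P) and (4), so they hold for any points $b_k\in\mathcal H_1$.

*Step 1. Show that $\Delta_k$ controls all the residuals.*

Name the intermediate points of (4):

$$q_k=T_{u_k}^{F_2}\hbar b_k,\quad c_k=b_k-\delta\hbar^*(\hbar b_k-q_k),\quad v_k=w_k-m_k\mathcal Bw_k,\quad z_k=J_{m_k}^{\mathcal A}v_k.$$

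We go from $b_k$ to $z_k=J_kw_k$ by five moves $x\mapsto x-d$. The gain of such a move is

$$\|x-p\|^2-\|x-d-p\|^2=2\langle x-p,d\rangle-\|d\|^2.$$

With the index $k$ suppressed, the moves are as follows.

| Move | Residual | $d$ | Lower bound for $2\langle x-p,d\rangle$ | Lower bound for the gain |
|---|---|---|---|---|
| $b\mapsto c$ | $r_1=\hbar b-q$ | $\delta\hbar^*r_1$ | $2\delta\Vert r_1\Vert^2$ | $\delta(2-\delta L)\Vert r_1\Vert^2$ |
| $c\mapsto\ell$ | $r_2=c-\ell$ | $r_2$ | $2\Vert r_2\Vert^2$ | $\Vert r_2\Vert^2$ |
| $\ell\mapsto w$ | $r_3=\ell-S_i\ell$ | $\beta r_3$ | $\beta(1-\kappa)\Vert r_3\Vert^2$ | $\beta(1-\kappa-\beta)\Vert r_3\Vert^2$ |
| $w\mapsto v$ | $r_4=\mathcal Bw$ | $mr_4$ | $2m\gamma\Vert r_4\Vert^2$ | $m(2\gamma-m)\Vert r_4\Vert^2$ |
| $v\mapsto z$ | $r_5=v-z$ | $r_5$ | $2\Vert r_5\Vert^2$ | $\Vert r_5\Vert^2$ |

Rows 1, 2 and 5 are Lemma 2.2(i) for $M_{F_2}$, $M_{F_1}$ and $\mathcal A$, with the zeros $\hbar p$, $p$ and $p$. Row 1 also uses $\langle b-p,\hbar^*r_1\rangle=\langle\hbar b-\hbar p,r_1\rangle$ and $\|\hbar^*r_1\|^2\le L\|r_1\|^2$. Row 3 is (2). Row 4 holds because $\mathcal B$ is $\gamma$-ism and $\mathcal Bp=0$.

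By (P), every coefficient in the last column is at least $\varepsilon^2$. Adding the gains, we obtain

$$\|w_k-p\|^2\le\|b_k-p\|^2,\qquad\|z_k-p\|^2\le\|b_k-p\|^2-\varepsilon^2\sum_{j=1}^5\|r_{j,k}\|^2.$$

Since $y_k=\lambda_kw_k+(1-\lambda_k)z_k$ and $1-\lambda_k\ge\varepsilon$, convexity of $\|\cdot\|^2$ gives

$$\Delta_k\ge\varepsilon^3\sum_{j=1}^5\|r_{j,k}\|^2\ge0.\tag{5}$$

*Step 2. Show that, if $\Delta_k\to0$, then*

$$y_k-b_k\to0,\qquad\ell_k-b_k\to0,\qquad\ell_k-S_{i_k}\ell_k\to0,\tag{6}$$

*and every weak cluster point of $(b_k)$ lies in $zer(\mathcal A+\mathcal B)\cap\Omega$.*

By (5), the five residuals tend to zero. So do the five displacements $d$, and (6) follows.

Suppose that $b_k\rightharpoonup\bar x$ along a subsequence. Along it, $\ell_k,w_k,z_k\rightharpoonup\bar x$ and $q_k\rightharpoonup\hbar\bar x$. By (3),

$$r_{1,k}/u_k\in M_{F_2}q_k,\qquad r_{2,k}/u_k\in M_{F_1}\ell_k,\qquad r_{5,k}/m_k\in\mathcal Az_k.$$

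As $u_k,m_k\ge\varepsilon$, Lemma 2.2(ii) gives $\hbar\bar x\in EP(F_2)$, $\bar x\in EP(F_1)$ and $0\in\mathcal A\bar x$. Finally, $\mathcal Bw_k\to0$, so passing to the limit in

$$\gamma\|\mathcal Bw_k-\mathcal B\bar x\|^2\le\langle w_k-\bar x,\mathcal Bw_k-\mathcal B\bar x\rangle$$

gives $\mathcal B\bar x=0$.

*Step 3. Show that $\lim_k\|x_k-p\|$ exists and $\Delta_k\to0$.*

The numbers $\eta_k=\|b_k-x_k\|$ are summable by (C1), and (5) gives

$$\|x_{k+1}-p\|=\|y_k-p\|\le\|b_k-p\|\le\|x_k-p\|+\eta_k.$$

Thus $\|x_k-p\|+\sum_{j\ge k}\eta_j$ is nonincreasing, and $\|x_k-p\|$ converges. All members of the displayed chain have the same limit, so $\Delta_k\to0$.

*Step 4. Show that $(x_k)$ converges weakly to a point of $\Gamma$.*

The sequence is bounded by Step 3. Let $x_{k_n}\rightharpoonup\bar x$. Since $b_k-x_k\to0$, Step 2 gives $\bar x\in zer(\mathcal A+\mathcal B)\cap\Omega$, as well as $x_{k+1}-x_k\to0$ and $\ell_k-x_k\to0$.

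Given $i$, use (H7) to choose $j_n\in[k_n,k_n+K)$ with $i_{j_n}=i$. Then $\ell_{j_n}\rightharpoonup\bar x$ and $\ell_{j_n}-S_i\ell_{j_n}\to0$, so $S_i\bar x=\bar x$ by (H6). Hence $\bar x\in\Gamma$.

If $\bar x$ and $\tilde x$ are two weak cluster points, Step 3 applies to both, because $p\in\Gamma$ was arbitrary. Therefore $\|x_k-\tilde x\|^2-\|x_k-\bar x\|^2$ converges, and so does $\langle x_k,\bar x-\tilde x\rangle$. Comparing its limits along the two subsequences gives $\|\bar x-\tilde x\|^2=0$. □

Steps 1 and 2 also give strong convergence of the projected variant.

---

**Algorithm 2** Inertial forward–backward splitting with shrinking projections

**Initialization:** Take $x_0,x_1\in\mathcal H_1$, a real sequence $(\Theta_k)$, and $C_1=C$ or $C_1=\mathcal H_1$.

**Iterative steps:** For $k\ge1$, compute $b_k,\ell_k,w_k,y_k$ as in Algorithm 1 and set

$$C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|b_k-z\|\},\qquad x_{k+1}=P_{C_{k+1}}x_1.$$

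---

Written out, the inequality defining $C_{k+1}$ is

$$\|y_k-z\|^2\le\|x_k-z\|^2+\Theta_k^2\|x_k-x_{k-1}\|^2+2\Theta_k\langle x_k-z,x_k-x_{k-1}\rangle.$$

In [2], the right-hand side is printed with a solution $\hat x$ in place of $z$. Example 4.1(c) shows that this has to be corrected.

**Theorem 3.2** *Assume* (H1)–(H5) *and* (P), *and let $(\Theta_k)$ be bounded. Suppose that each $S_i$ is fixed-point closed and that each index occurs infinitely often in $(i_k)$, as is the case under* (H6) *and* (H7). *Then Algorithm 2 is well defined and $x_k\to P_\Gamma x_1$.*

*Proof* *Step 1. Show that $(x_k)$ is well defined.*

The set $C_{k+1}$ is cut from $C_k$ by an inequality that is affine in $z$ after squaring. By (5), every $p\in\Gamma$ satisfies this inequality. By induction, each $C_k$ is closed and convex and contains $\Gamma$.

*Step 2. Show that $(x_k)$ converges strongly.*

For $k\ge2$, inequality (1) gives

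$$\|z-x_k\|^2\le\|z-x_1\|^2-\|x_k-x_1\|^2\qquad(z\in C_k).\tag{7}$$

Taking $z\in\Gamma$ shows that $\|x_k-x_1\|$ is bounded. Taking $z=x_n$ with $n\ge k$ shows first that it is nondecreasing, and then that $(x_k)$ is a Cauchy sequence. Let $\bar x$ be its limit.

*Step 3. Show that $\bar x=P_\Gamma x_1$.*

Since $(\Theta_k)$ is bounded, $b_k\to\bar x$. Since $x_{k+1}\in C_{k+1}$, we have $\|y_k-x_{k+1}\|\le\|b_k-x_{k+1}\|\to0$. Thus $y_k\to\bar x$ and $\Delta_k\to0$.

Step 2 of the proof of Theorem 3.1 now gives (6) and $\bar x\in zer(\mathcal A+\mathcal B)\cap\Omega$. Along the indices with $i_k=i$, we have $\ell_k\to\bar x$ and $\ell_k-S_i\ell_k\to0$, so $S_i\bar x=\bar x$. Hence $\bar x\in\Gamma$. Letting $k\to\infty$ in (7) with $z\in\Gamma$ shows that $\bar x$ is the unique point of $\Gamma$ nearest to $x_1$. □

*Remark 3.3* In [2], one has $\Theta_k\in[0,1)$, $\delta\in(0,1/L)$, $u_k>0$ and $m_k\in(0,2\gamma)$, and the sequences $(\beta_k),(\lambda_k)\subset(0,1)$ are nonincreasing. The conditions imposed there are (C1) and

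- (C2) $0<a^*\le\beta_k,\lambda_k\le b^*<1$ and $\beta_k<1-\kappa$;
- (C3) $0<\liminf\lambda_k\le\limsup\lambda_k<1$;
- (C4) $\liminf u_k>0$;
- (C5) $0<\liminf m_k\le\limsup m_k<2\gamma$.

These give $a^*\le\beta_k\le\beta_1<1-\kappa$, $\lambda_k\le b^*$, $\inf u_k>0$ and $0<\inf m_k\le\sup m_k<2\gamma$. Hence (P) holds for small $\varepsilon$, and every choice of parameters allowed in [2] is covered.

In addition, our proofs allow $\delta\in(0,2/L)$ and $\lambda_k=0$. They use neither monotonicity of the parameter sequences nor the upper semicontinuity of $F_2$ assumed in [2]. Theorem 3.2 does not use (C1).

## 4 Examples and results

The following exact computations explain the three adjustments to the printed statements.

*Example 4.1* Let $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$, $\hbar=Id$, $F_1=F_2=0$ and $\mathcal A=\mathcal B=0$. Take

$$\gamma=u_k=m_k=1,\qquad\delta=\beta_k=\lambda_k=\tfrac12,\qquad\kappa=\Theta_k=0,\qquad x_0=x_1=2.$$

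Then (C1)–(C5) hold, and $y_k=w_k=(x_k+S_{i_k}x_k)/2$. In Algorithm 2, as long as $y_j<x_j$ for all $j\le k$, we have $x_{k+1}=(x_k+y_k)/2$ and $C_{k+1}=(-\infty,x_{k+1}]$. In each case below, (H1)–(H5) hold with $\Gamma=\{0\}$. Moreover, $w_k\ne x_k$ for all $k$, so the stopping tests of [2] are never met.

(a) *Hypothesis* (H6) *cannot be deleted.* Let $N=1$, with $S_1x=(x+1)/2$ for $x>1$ and $S_1x=0$ otherwise. Then $Fix(S_1)=\{0\}$ and $|S_1x|\le|x|$, so $S_1$ is $0$-demicontractive. Algorithm 1 gives $x_k=1+(3/4)^{k-1}$, and Algorithm 2 gives $x_k=1+(7/8)^{k-1}$. Both tend to $1\notin\Gamma$.

(b) *The index cannot be chosen arbitrarily.* Let $N=2$, $S_1x=\min\{x,1\}$, $S_2=0$ and $i_k\equiv1$. Both operators are metric projections, and (H6) holds. The two algorithms give $x_k=1+(1/2)^{k-1}$ and $x_k=1+(3/4)^{k-1}$, respectively. Again the limit is $1\notin\Gamma$.

(c) *The printed set $C_{k+1}$ does not work.* Let $N=1$, $S_1=0$ and $\hat x=0$. Then $y_1=1$, and the printed formula gives $C_2=\{z:|1-z|\le2\}$. This set contains $x_1$, so $x_2=2$. The step repeats, and $x_k=2$ for all $k$.

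## 5 Applications

The applications considered in [2] follow by choosing $\mathcal A$ and $\mathcal B$. In each case we identify $\omega=zer(\mathcal A+\mathcal B)$, the constant $\gamma$ and the operator $J_k$, using standard convex analysis [6]. We write $N_C$ for the normal cone operator of $C$.

### 5.1 Split feasibility problems

Suppose that $\hbar\ne0$ and $C\cap\hbar^{-1}(Q)\ne\emptyset$. Take $\mathcal A=N_C$ and $\mathcal B=\hbar^*(Id-P_Q)\hbar$. Then $\gamma=1/L$, $\omega=C\cap\hbar^{-1}(Q)$ and $J_k=P_C(Id-m_k\mathcal B)$.

### 5.2 Monotone variational inequality problems

Let $\mathcal B:\mathcal H_1\to\mathcal H_1$ be $\gamma$-ism and take $\mathcal A=N_C$. Then $\omega=\{x\in C:\langle\mathcal Bx,y-x\rangle\ge0\text{ for all }y\in C\}$ and $J_k=P_C(Id-m_k\mathcal B)$.

### 5.3 Convex minimization problems

Let $f:\mathcal H_1\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $g:\mathcal H_1\to\mathbb R$ be convex with a $(1/\gamma)$-Lipschitz gradient, which is then $\gamma$-ism by the Baillon–Haddad theorem. Take $\mathcal A=\partial f$ and $\mathcal B=\nabla g$. Then $\omega=\operatorname{argmin}(f+g)$ and $J_k=\operatorname{prox}_{m_kf}(Id-m_k\nabla g)$.

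Since (H3) holds in all three settings, Theorems 3.1 and 3.2 give the following.

**Corollary 5.1** *In any of these settings, assume* (H1), (H2), (H4), (H6), (H7) *and* (P), *and let $\Gamma=\omega\cap\Omega\cap\bigcap_iFix(S_i)$ be nonempty. Under* (C1), *Algorithm 1 converges weakly to a point of $\Gamma$. For bounded $(\Theta_k)$, Algorithm 2 converges strongly to $P_\Gamma x_1$.*

## 6 Conclusions

Once the implicit hypotheses are stated and the projection step is corrected, both convergence theorems of [2] follow from estimate (5) and Lemma 2.2. The two proofs differ mainly in why the gain $\Delta_k$ tends to zero. For Algorithm 1 the reason is the summability of the inertial terms, and for Algorithm 2 it is the nesting of the sets $C_k$.
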